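\documentclass[a4paper]{llncs}

\usepackage{amsmath,amssymb}
\allowdisplaybreaks

\newcommand{\LL}{\mathcal{L}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\Fdyn}{\mathcal{F}_{dyn}}
\newcommand{\upd}{\mathrm{upd}}
\newcommand{\con}{\mathrm{conUSet}}
\newcommand{\val}{\mathit{val}}
\newcommand{\Thm}{\mathrm{Thm}}
\newcommand{\cl}[1]{|#1|}

\begin{document}
\mainmatter

\title{A Direct Completeness Proof for the Logic of Non-Deterministic
Parallel ASMs with One Infinitary Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained completeness proof for the one-step logic of
non-deterministic parallel Abstract State Machines (ASMs) of Ferrarotti,
Schewe, Tec and Wang. It uses no translation into another logic and no earlier
completeness theorem. The logic is not compact, so the original theorem cannot
hold for a sound system with finite deductions. We prove it for the original
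language, the original metafinite semantics and arbitrary sets of premises,
after formalising the generalisation rule as an infinitary rule and correcting
some side conditions of the proof system. The same argument shows that finite
deductions are complete for Henkin structures, in which the primary part and
the update sets may be infinite.
\end{abstract}

\section{Introduction}

Abstract State Machines (ASMs) describe an algorithm by rules that update
first-order structures~\cite{BS03}. Many verification tasks, such as checking
an invariant or the absence of conflicting updates, concern a single step of
the machine. It is therefore useful to have a proof system that derives every
valid statement about one step.

St\"ark and Nanchen~\cite{SN01} gave such a system for deterministic
hierarchical ASMs. Ferrarotti, Schewe, Tec and Wang~\cite{FSTW16} added
non-determinism. Their logic $\LL$ has variables $X$ for finite update sets, a
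predicate $\upd(r,X)$ saying that the rule $r$ can yield $X$, and a modality
$[X]$ for applying $X$. Their main result~\cite[Theorem~3]{FSTW16} states that
$\Phi\models\varphi$ implies $\Phi\vdash\varphi$. The argument is a reduction.
Eleven equivalences flatten the atomic formulae, the predicate $\upd$ is
eliminated, and seventeen more equivalences remove the modalities. Their
derivability, and the transfer of derivations to the target logic, are left to
the reader. Completeness of the target logic is then inferred from that of
first-order logic and from an axiomatisation of finite sets~\cite{AW08}. The
same authors later extended the logic to concurrent ASMs~\cite{FSTW18}, and
treated database ASMs by means of Henkin semantics~\cite{FSTW17}.

The statement needs a correction. States have a finite primary part, so $\LL$
is not compact. \emph{If deductions are finite, the soundness and completeness
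theorems of~\cite{FSTW16} cannot both be true}
(Proposition~\ref{prop:compact}). However, the informally stated
generalisation rule of~\cite{FSTW16} asks for one instance for each element of
a domain. We formalise it as a rule with countably many premises, and with
this rule we prove the theorem for the whole language, the intended semantics
and arbitrary $\Phi$ (Theorem~\ref{thm:main}). Remark~\ref{rem:compare} lists
the differences between our proof system and the printed one. For finite
deductions we obtain completeness with respect to Henkin structures, where
nothing is required to be finite (Theorem~\ref{thm:henkin}).

The proof rests on one observation. Let $\Gamma$ be a maximal consistent set of
formulae with witnesses, according to which $X$ is a consistent update set.
Then $\{\varphi\mid[X]\varphi\in\Gamma\}$ is already such a set, and its term
model is that of $\Gamma$ updated by $X$. Hence the textbook completeness proof
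for first-order logic extends to $\LL$ with two more cases in the truth lemma.
A proof by reduction needs that textbook argument too, for its target logic.
What we save is everything built on top of it: the translation, the derivations
of the twenty-eight equivalences, the transfer of derivations and the appeal
to~\cite{AW08}.

The tools are classical. Term models and general structures are due to
Henkin~\cite{Hen49,Hen50}. Infinitary rules are handled as in the
$\omega$-completeness theorem of Henkin and Orey~\cite{Hen54,Ore56}, and an
infinitary axiomatisation of weak second-order logic was given by
L\'opez-Escobar~\cite{LE67}. The use of the Barcan axiom to pass witnesses to
a successor comes from quantified modal logic~\cite{HC96}. Avoiding a reduction
by showing that canonical successors are the intended updates is the idea of
Wang and Cao~\cite{WC13} for public announcement logic. For function updates,
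the closest earlier completeness results are those of Renardel de
Lavalette~\cite{RdL01} and of St\"ark and Nanchen, who, as we recall, also
mention a Henkin-style proof for their deterministic logic. Our contribution is
to correct the statement for $\LL$ and to prove it directly with these tools.

Sections~\ref{sec:prelim}--\ref{sec:logic} define states, rules and the logic.
Section~\ref{sec:system} gives the proof system and its soundness.
Section~\ref{sec:saturated} constructs the term models,
Section~\ref{sec:complete} proves completeness, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

Fix a finite signature with two individual sorts, \emph{primary} and
\emph{secondary}. Each function symbol operates within one sort, or takes
primary arguments to a secondary value. The symbols in a set $\Fdyn$ are
\emph{dynamic} and the others are \emph{static}. A \emph{structure} $S$
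interprets the symbols over a non-empty primary domain $D_1$ and a non-empty
secondary domain $D_2$. It is a (metafinite) \emph{state} if $D_1$ is finite.
We write $\val_{S,\zeta}(t)$ for the value of the term $t$ under the variable
assignment $\zeta$. A formula is \emph{pure} if it is a first-order formula
built from equations between terms.

An \emph{update} is a triple $(f,\bar a,b)$, where $f\in\Fdyn$ and $\bar a,b$
have the argument and value sorts of $f$. A \emph{tagged update}
$(f,\bar a,b,c)$ has a further component $c\in D_1$. A set $U$ of updates is
\emph{consistent} if it contains at most one update for each \emph{location}
$(f,\bar a)$. In that case $S+U$ is obtained from $S$ by setting $f(\bar a)$ to
$b$ for each $(f,\bar a,b)\in U$. The set $U\oslash U'$ consists of $U'$ and
those updates of $U$ whose location does not occur in $U'$.

\section{Non-Deterministic Parallel ASMs}\label{sec:asm}

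Figure~\ref{fig:rules} lists the ASM rules, without their closing keywords,
and defines the set $\Delta(r,S,\zeta)$ of update sets that $r$ can yield in a
state $S$. There $f$ is dynamic, $\varphi$ is pure, and $A$ is the set of all
$a$ such that $\varphi$ is true in $S$ under $\zeta[x\mapsto a]$. The variable
of a \textbf{choose} rule may have either sort, which covers bounded and
unbounded choice. The variable of a \textbf{forall} rule must be primary. By
induction on $r$, every member of $\Delta(r,S,\zeta)$ is therefore finite.

\begin{figure}[htb]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l@{\quad}p{8.1cm}}
\hline
$r$ & $\Delta(r,S,\zeta)$\\ \hline
$f(\bar t):=s$ &
 $\{\{(f,\val_{S,\zeta}(\bar t),\val_{S,\zeta}(s))\}\}$\\
\textbf{if} $\varphi$ \textbf{then} $r_1$ &
 $\Delta(r_1,S,\zeta)$ if $\varphi$ is true, and $\{\emptyset\}$ otherwise\\
\textbf{forall} $x$ \textbf{with} $\varphi$ \textbf{do} $r_1$ &
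 $\{\bigcup_{a\in A}U_a\mid U_a\in\Delta(r_1,S,\zeta[x\mapsto a])
 \text{ for all }a\in A\}$\\
\textbf{par} $r_1$ $r_2$ &
 $\{U\cup U'\mid U\in\Delta(r_1,S,\zeta),\ U'\in\Delta(r_2,S,\zeta)\}$\\
\textbf{choose} $x$ \textbf{with} $\varphi$ \textbf{do} $r_1$ &
 $\bigcup_{a\in A}\Delta(r_1,S,\zeta[x\mapsto a])$\\
\textbf{seq} $r_1$ $r_2$ &
 all inconsistent $U\in\Delta(r_1,S,\zeta)$, and all $U\oslash U'$ with
 $U\in\Delta(r_1,S,\zeta)$ consistent and $U'\in\Delta(r_2,S+U,\zeta)$\\
\hline
\end{tabular}
\caption{Rules and their update sets}\label{fig:rules}
\end{figure}

\section{The Logic for Non-Deterministic Parallel ASMs}\label{sec:logic}

The logic $\LL$ has four sorts, each with a countably infinite supply of
variables. Individual variables $x,y,z$ range over $D_1$ or over $D_2$. The
\emph{set variables} are $X,Y,Z$, ranging over all finite sets of updates, and
$\XX$, ranging over all finite sets of tagged updates. The letters $v,w$ stand
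for variables of any sort. The formulae are the well-sorted expressions
\[
\varphi::= s=t\mid X(f,\bar t,s)\mid \XX(f,\bar t,s,s')\mid\upd(r,X)\mid
\neg\varphi\mid\varphi\wedge\varphi\mid\forall v\,\varphi\mid[X]\varphi .
\]
We call those of the first three kinds \emph{basic atoms}. The other
connectives and $\exists$ are abbreviations, and $\bot$ is
$\neg\forall x\,(x=x)$. Formulae that differ only in the names of bound
variables, including those bound inside rules, are identified. The substitution
$\varphi[t/v]$ respects sorts and avoids capture. The modality $[X]$ does not
bind $X$.

We write $S,\zeta\models\varphi$ for truth in a state $S$ under $\zeta$. Basic
atoms express equality and membership, connectives and quantifiers are
classical, and
\begin{align*}
S,\zeta\models\upd(r,X)&\quad\text{iff}\quad\zeta(X)\in\Delta(r,S,\zeta),\\
S,\zeta\models[X]\varphi&\quad\text{iff}\quad
\zeta(X)\text{ is inconsistent or }S+\zeta(X),\zeta\models\varphi .
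\end{align*}
A state is a \emph{model} of a formula if the formula is true in it under all
assignments. As in~\cite{FSTW16}, $\Phi\models\varphi$ means that every state
which is a model of all members of $\Phi$ is a model of $\varphi$.

\begin{proposition}\label{prop:compact}
No proof system in which every deduction depends on only finitely many members
of $\Phi$ is both sound and complete for $\models$.
\end{proposition}

\begin{proof}
Let $\Phi$ contain, for each $n$, the first-order sentence saying that $D_1$
has at least $n$ elements. No state is a model of $\Phi$, so $\Phi\models\bot$.
A complete system would derive $\bot$ from a finite subset of $\Phi$. Every
such subset has a model, so the system would be unsound.\qed
\end{proof}

The example is pure, so it applies equally to the target logic
of~\cite[Theorem~2]{FSTW16}. It also shows that changing the semantics of the
set variables alone does not help. One must allow infinite deductions or
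infinite primary domains. We treat both options together.

\section{A Proof System}\label{sec:system}

\subsection{Consistency and Update Sets}

Since $\Fdyn$ is finite, a quantifier over updates can be written with
individual quantifiers. Thus consistency is expressed by
\[
\con(X)\;:=\;\bigwedge_{f\in\Fdyn}\forall\bar x\,y\,z\,
\big(X(f,\bar x,y)\wedge X(f,\bar x,z)\to y=z\big).
\]
Likewise, an equation between sets abbreviates the formula saying that both
sides have the same members. For instance, $X=Y\oslash Z$ stands for
\[
\bigwedge_{f\in\Fdyn}\forall\bar x\,y\,\Big(X(f,\bar x,y)\leftrightarrow
Z(f,\bar x,y)\vee\big(Y(f,\bar x,y)\wedge\forall z\,\neg Z(f,\bar x,z)\big)\Big).
\]
In such equations $\XX_x$ is the set of updates that occur in $\XX$ with tag
$x$. Figure~\ref{fig:theta} transcribes Figure~\ref{fig:rules} into formulae
$\theta(r,X)$, with fresh auxiliary variables. They are the right-hand sides of
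the axioms \textbf{U1}--\textbf{U7} of~\cite{FSTW16}.

\begin{figure}[htb]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l@{\quad}l}
\hline
$r$ & $\theta(r,X)$\\ \hline
$f(\bar t):=s$ & $X=\{(f,\bar t,s)\}$\\
\textbf{if} $\varphi$ \textbf{then} $r_1$ &
 $(\varphi\wedge\upd(r_1,X))\vee(\neg\varphi\wedge X=\emptyset)$\\
\textbf{forall} $x$ \textbf{with} $\varphi$ \textbf{do} $r_1$ &
 $\exists\XX\big(\forall x\big((\varphi\to\exists Y(\upd(r_1,Y)\wedge Y=\XX_x))$\\
 & \qquad${}\wedge(\neg\varphi\to\XX_x=\emptyset)\big)\wedge X=\bigcup_z\XX_z\big)$\\
\textbf{par} $r_1$ $r_2$ &
 $\exists YZ(\upd(r_1,Y)\wedge\upd(r_2,Z)\wedge X=Y\cup Z)$\\
\textbf{choose} $x$ \textbf{with} $\varphi$ \textbf{do} $r_1$ &
 $\exists x(\varphi\wedge\upd(r_1,X))$\\
\textbf{seq} $r_1$ $r_2$ &
 $(\upd(r_1,X)\wedge\neg\con(X))\vee\exists YZ\big(\upd(r_1,Y)$\\
 & \qquad${}\wedge\con(Y)\wedge[Y]\upd(r_2,Z)\wedge X=Y\oslash Z\big)$\\
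\hline
\end{tabular}
\caption{The formulae describing $\upd(r,X)$}\label{fig:theta}
\end{figure}

The \emph{rank} of a formula is the triple consisting of the greatest height of
a rule in it, its number of modalities, and its number of connectives and
quantifiers. Assignments have height $1$, and the first entry is $0$ if no rule
occurs. Ranks are well-ordered lexicographically. An immediate subformula has
lower rank than the formula, $\theta(r,X)$ has lower rank than $\upd(r,X)$, and
$\con(X)$ has lower rank than $[X]\varphi$. Substituting a variable does not
change the rank.

\subsection{Henkin Structures}

A \emph{Henkin structure} $H=(S,P_1,P_2)$ consists of a structure $S$, a
non-empty family $P_1$ of sets of updates, and a non-empty family $P_2$ of sets
of tagged updates. Nothing is required to be finite. Truth in $H$ is defined by
recursion on rank, with the clauses of Section~\ref{sec:logic} modified as
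follows. Set variables range over $P_1$ and $P_2$, the modality $[X]$ passes to
$H+\zeta(X)=(S+\zeta(X),P_1,P_2)$, and $\upd(r,X)$ has by definition the truth
value of $\theta(r,X)$. We write $\models_0$ for consequence over Henkin
structures.

Modalities leave the assignment unchanged, and forming $\theta(r,X)$ introduces
no free variables and commutes with substitution of variables. So the usual
induction, here on rank, shows that truth depends only on the free variables,
and that
\begin{equation}\label{eq:sub}
H,\zeta\models\varphi[w/v]\quad\text{iff}\quad
H,\zeta[v\mapsto\zeta(w)]\models\varphi .
\end{equation}
Call $H$ \emph{standard} if $S$ is a state and $P_1,P_2$ consist of exactly the
finite sets.

\begin{lemma}\label{lem:standard}
If $H=(S,P_1,P_2)$ is standard, then $H,\zeta\models\varphi$ iff
$S,\zeta\models\varphi$.
\end{lemma}

\begin{proof}
Updating a standard structure gives a standard structure. By induction on rank
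it therefore suffices to check that $S,\zeta\models\theta(r,X)$ iff
$\zeta(X)\in\Delta(r,S,\zeta)$. Except for \textbf{forall}, each line of
Figure~\ref{fig:theta} restates the matching line of Figure~\ref{fig:rules},
with $Y,Z$ for $U,U'$. These sets are finite and so lie in the range of the
quantifiers. For \textbf{forall}, a family $(U_a)_{a\in A}$ gives the witness
$\{(u,a)\mid a\in A,\ u\in U_a\}$ for $\XX$, which is finite because $A$ and all
$U_a$ are. Conversely, a witness gives the family in which $U_a$ is its set of
updates with tag $a$.\qed
\end{proof}

\subsection{Axioms and Inference Rules}

A formula is \emph{rigid} if it contains neither $\upd$ nor a modality, and no
dynamic symbol occurs in any of its terms. In particular $X(f,\bar x,y)$ is
rigid, since $f$ is only a label there. The axioms are all instances of
propositional tautologies and the following.
\begin{description}
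\item[UI] $\forall v\,\varphi\to\varphi[t/v]$, if $t$ is a variable or
 $\varphi$ is pure.
\item[EQ] $t=t$, and $s=t\to(\alpha[s/x]\to\alpha[t/x])$ for basic atoms
 $\alpha$.
\item[U] $\upd(r,X)\leftrightarrow\theta(r,X)$.
\item[M1] $[X](\varphi\to\psi)\to([X]\varphi\to[X]\psi)$.
\item[M4] $\neg\con(X)\to[X]\varphi$.
\item[M5] $\neg[X]\varphi\to[X]\neg\varphi$.
\item[M6] $\forall v\,[X]\varphi\to[X]\forall v\,\varphi$, if $v$ is not $X$.
\item[M7/8] $\con(X)\to(\varphi\leftrightarrow[X]\varphi)$, if $\varphi$ is
 rigid.
\item[A1] $\con(X)\wedge\forall z\,\neg X(f,\bar x,z)\wedge f(\bar x)=y\to
 [X]f(\bar x)=y$.
\item[A2] $\con(X)\wedge X(f,\bar x,y)\to[X]f(\bar x)=y$.
\end{description}
Let $\Thm$ be the closure of these axioms under three finitary rules.
\begin{description}
\item[M2] From $\varphi$ infer $[X]\varphi$.
\item[M3] From $\varphi$ and $\varphi\to\psi$ infer $\psi$.
\item[G] From $\psi\to\varphi[w/v]$ infer $\psi\to\forall v\,\varphi$, if $w$
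 is not free in the conclusion.
\end{description}

It remains to express finiteness. A \emph{listing of $D_1$} is a formula
$\forall x\,(x=x_1\vee\dots\vee x=x_n)$, where $n\ge1$ and the $x_i$ are primary
variables other than $x$. A \emph{listing of a set variable $v$} is a formula
$v=\{p_1,\dots,p_n\}$, where $n\ge0$ and each $p_i$ has the form
$(f,\bar x,y)$ or $(f,\bar x,y,z)$, according to the sort of $v$.
\begin{description}
\item[F1] $\exists v\,\lambda$, for each listing $\lambda$ of a set variable
 $v$.
\item[F2] Let $e$ be $D_1$ or a set variable. From $\lambda\to\varphi$ for all
 listings $\lambda$ of $e$, infer $\varphi$.
\end{description}

\begin{definition}
We write $\Phi\vdash_0\varphi$ if $\varphi$ lies in the closure of
$\Phi\cup\Thm$ under \textbf{M3} and \textbf{G}. We write $\Phi\vdash\varphi$
if $\varphi$ lies in the least set that contains $\Phi$, $\Thm$ and the axioms
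\textbf{F1}, and is closed under \textbf{M3}, \textbf{G} and \textbf{F2}.
\end{definition}

\begin{remark}\label{rem:compare}
The system $\vdash$ differs from that of~\cite[Section~5.3]{FSTW16} as follows.
\begin{enumerate}
\item The rule \textbf{UG} there asks for an instance $\varphi[t_a/v]$ for every
element $a$ of the domain of $v$, also for the set sorts. But there are no terms
that name sets, and the side conditions of \textbf{UG} and \textbf{EI} refer to
truth. Listings supply the missing names. Rule \textbf{F2} is our formal version
of this exhaustion of a domain, and \textbf{F1} is the matching existence
principle. They also replace the finite set axioms imported from~\cite{AW08}.
A reader who takes \textbf{UG} to be finitary should regard them as additions.
Some infinitary addition is then forced by Proposition~\ref{prop:compact}.
\item The remaining quantifier and equality principles are given in their usual
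Hilbert form. A complete first-order calculus is also assumed
in~\cite[Section~7]{FSTW16}.
\item Rule \textbf{M2} is not applied to premises from $\Phi$. That would be
unsound, since $c=d$ does not entail $[X]\,c=d$ for a dynamic constant $c$.
\item The printed \textbf{M7} and \textbf{M8} admit all pure formulae, which is
unsound for the formula $c=y$ and the rule $c:=z$. We use rigid formulae,
membership atoms included, and omit the hypothesis $\upd(r,X)$. The equivalences
of~\cite[Section~7]{FSTW16} treat membership atoms in the same way and omit this
hypothesis too.
\item The axioms \textbf{DY1} and \textbf{E} are dropped, as we do not need them.
\end{enumerate}
\end{remark}

\begin{theorem}\label{thm:sound}
If $\Phi\vdash_0\varphi$, then $\Phi\models_0\varphi$. If $\Phi\vdash\varphi$,
then $\Phi\models\varphi$.
\end{theorem}

\begin{proof}
The axioms of $\Thm$ hold in every Henkin structure $H$. For the classical ones
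this is standard, given~\eqref{eq:sub}. Axioms \textbf{U} and \textbf{M4} hold
by definition. Axioms \textbf{M1}, \textbf{M5} and \textbf{M6} hold because
$\zeta(X)$ leads to at most one successor, which has the same four domains.
Axioms \textbf{M7/8}, \textbf{A1} and \textbf{A2} follow from the definition of
$S+U$. Rule \textbf{M2} preserves validity in all Henkin structures, while
\textbf{M3} and \textbf{G} preserve truth under all assignments in a fixed $H$.
This proves the first claim.

Now let $H$ be standard. Then \textbf{F1} holds. Suppose that $H$ is a model of
all premises of \textbf{F2}, and fix $\zeta$. The set denoted by $e$ is finite.
Hence some listing of $e$ becomes true after changing $\zeta$ only on individual
variables that are not free in $\varphi$. So $\varphi$ is true under the changed
assignment, and thus under $\zeta$. The second claim follows by
Lemma~\ref{lem:standard}.\qed
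\end{proof}

\section{Saturated Sets}\label{sec:saturated}

In this section we show that a set of formulae which behaves like the set of
truths of a Henkin structure is one.

\begin{definition}
A set of formulae $\Gamma\supseteq\Thm$ is \emph{saturated} if, for all
$\varphi$, $\psi$ and $v$,
\begin{description}
\item[(S1)] $\neg\varphi\in\Gamma$ iff $\varphi\notin\Gamma$;
\item[(S2)] $\varphi\wedge\psi\in\Gamma$ iff $\varphi\in\Gamma$ and
 $\psi\in\Gamma$;
\item[(S3)] $\forall v\,\varphi\in\Gamma$ iff $\varphi[w/v]\in\Gamma$ for every
 variable $w$ of the sort of $v$.
\end{description}
\end{definition}

Such a set is closed under \textbf{M3} and does not contain $\bot$. Write
$s\sim t$ if $(s=t)\in\Gamma$. By \textbf{EQ}, this is an equivalence relation
on terms that is respected by function symbols and basic atoms. Every term $t$
is equivalent to a variable. Indeed, for $y$ not in $t$, \textbf{UI} gives
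$\forall y\,\neg(t=y)\to\neg(t=t)$. So $\forall y\,\neg(t=y)\notin\Gamma$, and
(S3) and (S1) give a variable $w$ with $t\sim w$.

Let $\cl{x}$ be the set of variables equivalent to $x$, and let $D_1,D_2$ be
the sets of these classes for the two individual sorts. By the preceding
paragraph,
\[
f(\cl{\bar x})=\cl{y}\quad\text{iff}\quad(f(\bar x)=y)\in\Gamma
\]
defines a total function for each symbol $f$, and so a structure $S_\Gamma$. Put
\begin{align*}
\zeta_\Gamma(x)&=\cl{x},\\
\zeta_\Gamma(X)&=\{(f,\cl{\bar x},\cl{y}) : X(f,\bar x,y)\in\Gamma\},\\
\zeta_\Gamma(\XX)&=\{(f,\cl{\bar x},\cl{y},\cl{z}) : \XX(f,\bar x,y,z)\in\Gamma\}.
\end{align*}
Let $P_1$ and $P_2$ consist of all the sets $\zeta_\Gamma(X)$ and
$\zeta_\Gamma(\XX)$, respectively, and let $H_\Gamma=(S_\Gamma,P_1,P_2)$. Then
$\zeta_\Gamma$ is onto each of the four domains. By induction on terms, $t$ has
the value $\cl{y}$ iff $t\sim y$. Consequently,
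\begin{equation}\label{eq:atoms}
H_\Gamma,\zeta_\Gamma\models\alpha\quad\text{iff}\quad\alpha\in\Gamma,
\qquad\text{for every basic atom }\alpha .
\end{equation}

The next lemma takes the place of the translation.

\begin{lemma}\label{lem:succ}
Let $\Gamma$ be saturated and $\con(X)\in\Gamma$. Then
$\Gamma'=\{\varphi\mid[X]\varphi\in\Gamma\}$ is saturated, $\zeta_\Gamma(X)$ is
consistent, $\zeta_{\Gamma'}=\zeta_\Gamma$, and
$H_{\Gamma'}=H_\Gamma+\zeta_\Gamma(X)$.
\end{lemma}

\begin{proof}
By \textbf{M7/8}, the sets $\Gamma$ and $\Gamma'$ contain the same rigid
formulae. In particular $\bot\notin\Gamma'$. The set $\Gamma'$ contains $\Thm$
by \textbf{M2}, and is closed under \textbf{M3} by \textbf{M1}. This gives (S2)
and the left-to-right halves of (S1) and, with \textbf{UI}, of (S3). The other
half of (S1) is \textbf{M5}. For the other half of (S3), rename $v$ so that it
is not $X$, and suppose that $[X]\varphi[w/v]\in\Gamma$ for all $w$. Then
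$\forall v\,[X]\varphi\in\Gamma$ by (S3) for $\Gamma$, and
$\forall v\,\varphi\in\Gamma'$ by \textbf{M6}. So $\Gamma'$ is saturated.

The four domains, the assignment and the static functions are defined from rigid
formulae, so they are the same for $\Gamma$ and $\Gamma'$. Consider a location
$(f,\cl{\bar x})$. If $\zeta_\Gamma(X)$ contains an update
$(f,\cl{\bar x},\cl{y})$, then $(f(\bar x)=y)\in\Gamma'$ by \textbf{A2}. Thus
$\cl{y}$ is the value of the location in $S_{\Gamma'}$, and in particular it is
unique. If there is no such update, then
$\forall z\,\neg X(f,\bar x,z)\in\Gamma$ by (S1) and (S3). By \textbf{A1}, the
location then has the same value in $S_{\Gamma'}$ as in $S_\Gamma$.\qed
\end{proof}

\begin{lemma}\label{lem:truth}
If $\Gamma$ is saturated, then $H_\Gamma,\zeta_\Gamma\models\varphi$ iff
$\varphi\in\Gamma$, for every formula $\varphi$.
\end{lemma}

\begin{proof}
We use induction on the rank of $\varphi$, for all $\Gamma$ at once. Basic
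atoms, $\neg$ and $\wedge$ are covered by~\eqref{eq:atoms}, (S1) and (S2).
\begin{itemize}
\item $\forall v\,\psi$. Since $\zeta_\Gamma$ is onto, \eqref{eq:sub} shows that
this formula is true iff all $\psi[w/v]$ are true. Apply the induction
hypothesis and (S3).
\item $\upd(r,X)$. This formula has the truth value of $\theta(r,X)$, and by
\textbf{U} it belongs to $\Gamma$ iff $\theta(r,X)$ does. Apply the induction
hypothesis to $\theta(r,X)$.
\item $[X]\psi$. If $\con(X)\notin\Gamma$, then $[X]\psi\in\Gamma$ by
\textbf{M4}. It is also true, because $\zeta_\Gamma(X)$ is inconsistent by the
induction hypothesis for $\con(X)$. If $\con(X)\in\Gamma$, take $\Gamma'$ from
Lemma~\ref{lem:succ}. Then $[X]\psi$ is true iff
$H_{\Gamma'},\zeta_{\Gamma'}\models\psi$. By the induction hypothesis this means
$\psi\in\Gamma'$, that is, $[X]\psi\in\Gamma$.\qed
\end{itemize}
\end{proof}

\section{Completeness}\label{sec:complete}

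It remains to find a saturated set that omits a given underivable formula.

\begin{lemma}\label{lem:extend}
Let $\vdash_*$ be $\vdash_0$ or $\vdash$, and let $\Phi\nvdash_*\varphi$. Then
some saturated set $\Gamma$ contains $\neg\varphi$ and every $\chi$ with
$\Phi\vdash_*\chi$. In the case of $\vdash$, it can be chosen to contain a
listing of $D_1$ and a listing of each set variable.
\end{lemma}

\begin{proof}
Call $\psi$ \emph{unrefuted} if $\Phi\nvdash_*\neg\psi$. An unrefuted $\psi$ can
be strengthened in three ways.
\begin{enumerate}
\item[(a)] For any $\chi$, one of $\psi\wedge\chi$ and $\psi\wedge\neg\chi$ is
unrefuted, by propositional logic.
\item[(b)] For any $\forall v\,\chi$, take $w$ free in neither $\psi$ nor
$\forall v\,\chi$. Then $\psi\wedge(\chi[w/v]\to\forall v\,\chi)$ is unrefuted.
Otherwise $\psi\to\chi[w/v]$ and $\psi\to\neg\forall v\,\chi$ are derivable from
$\Phi$. Rule \textbf{G} turns the first into $\psi\to\forall v\,\chi$, and
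$\neg\psi$ follows.
\item[(c)] In the case of $\vdash$, let $e$ be $D_1$ or a set variable. Then
$\psi\wedge\lambda$ is unrefuted for some listing $\lambda$ of $e$. Otherwise
all $\lambda\to\neg\psi$ are derivable from $\Phi$, and \textbf{F2} gives
$\neg\psi$.
\end{enumerate}
There are countably many $\chi$, $\forall v\,\chi$ and $e$. Start from the
unrefuted formula $\psi_0=\neg\varphi$ and treat them one at a time. This gives
unrefuted formulae $\psi_0,\psi_1,\dots$, each obtained from the previous one by
adding a conjunct. Let
\[
\Gamma=\{\chi\mid\Phi\vdash_*\psi_n\to\chi\text{ for some }n\}.
\]
This set contains $\neg\varphi$, all added conjuncts, and everything derivable
from $\Phi$, including $\Thm$. It is closed under \textbf{M3}, which gives (S2).
It contains no formula together with its negation, since each $\psi_n$ is
unrefuted. So (S1) follows from (a). Finally, (S3) follows from \textbf{UI} and
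(b).\qed
\end{proof}

\begin{theorem}\label{thm:henkin}
Let $\varphi$ be a formula and $\Phi$ any set of formulae of $\LL$. If
$\Phi\models_0\varphi$, then $\Phi\vdash_0\varphi$.
\end{theorem}

\begin{proof}
Suppose that $\Phi\nvdash_0\varphi$, and take $\Gamma$ from
Lemma~\ref{lem:extend}. The universal closures of the members of $\Phi$ are
derivable by \textbf{G}, so they lie in $\Gamma$. By Lemma~\ref{lem:truth},
$H_\Gamma$ is a model of $\Phi$ in which $\varphi$ is false under
$\zeta_\Gamma$.\qed
\end{proof}

Closure conditions on $P_1$ and $P_2$, such as comprehension axioms, can be
imposed here by including them in $\Phi$. For the metafinite semantics
of~\cite{FSTW16} we obtain the main result.

\begin{theorem}\label{thm:main}
Let $\varphi$ be a formula and $\Phi$ any set of formulae of $\LL$. If
$\Phi\models\varphi$, then $\Phi\vdash\varphi$, where $\vdash$ is the system of
Section~\ref{sec:system} with the infinitary rule \textbf{F2}.
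\end{theorem}

\begin{proof}
Suppose that $\Phi\nvdash\varphi$, and take $\Gamma$, with listings, from
Lemma~\ref{lem:extend}. As in the previous proof, $H_\Gamma$ is a model of
$\Phi$ and not of $\varphi$. The listings in $\Gamma$ are true under
$\zeta_\Gamma$ by Lemma~\ref{lem:truth}. So $D_1$ is finite, and so is the value
of every set variable, that is, every member of $P_1$ and $P_2$. Conversely,
every individual is the value of a variable, so every finite set of updates or
of tagged updates is described under $\zeta_\Gamma$ by some listing $\lambda$ of
a set variable $v$. The axiom $\exists v\,\lambda$ is in $\Gamma$ and hence
true, so this set belongs to $P_1$ or $P_2$, respectively. Thus $H_\Gamma$ is
standard. By Lemma~\ref{lem:standard}, the state $S_\Gamma$ is a model of $\Phi$
and not of $\varphi$.\qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In the logic of~\cite{FSTW16}, all non-determinism is carried by quantifiers
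over update sets, and the modality itself is deterministic. This is why a
saturated set already determines its successors, and why a single extension
argument suffices. Finiteness enters the construction only through step (c) of
Lemma~\ref{lem:extend}. With that step we obtain completeness for metafinite
states by infinitary deductions, and without it completeness for Henkin
structures by finite deductions. By Proposition~\ref{prop:compact}, no sound
system achieves completeness for metafinite states by finite deductions.

\end{document}
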